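# Algebraic Complexity of Maximal Admissible Robust Positive Invariant Sets for Uncertain Linear Systems with Nonconvex Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the halfspace description of the maximal admissible robust positive invariant (MARPI) set extends to nonconvex polyhedral constraints. The system is linear and quadratically stable, both uncertainties are polytopic, and the minimal RPI set lies strictly inside the constraints. The MARPI set is then determined within an explicit number $N$ of steps. We show that a shape of parametric uncertainty gives polyhedral MARPI sets for all nominal matrices, scalings and constraints exactly when certain of its edges have rank one. For planar systems, we find the exact worst-case algebraic degree of the boundary for every $N\geq1$. It grows like $(1+\sqrt2)^N$ under parametric uncertainty alone and like $(1+\sqrt3)^N$ under both uncertainties. For each $N$, the worst case is attained with one uncertain parameter and one square obstacle.

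## I. Introduction

The maximal admissible robust positive invariant (MARPI) set consists of the initial states from which no realization of the uncertainty causes a constraint violation. Its use in predictive control and safety verification depends on having a finite description of it. For convex polytopic constraints, a description by halfspaces is available for known dynamics [2], additive disturbances [3] and polytopic parametric uncertainty [4]. Dey and Bhasin [1] treat both uncertainties together. They bound the number $N$ of backward steps, reduce each step to the vertices of the parameter polytope, and propose nonconvex polyhedral constraints as future work.

Parts of such an extension are known. Unions of polyhedra suffice for known dynamics [5] and for backward steps under disturbances with a polyhedral graph [6]. For finitely many modes and polynomial constraints, the maximal set needs no higher degree than the constraints themselves [7]. Wang and Axehill [8] recently gave conditions for nonemptiness and finite determination under general closed constraints, with halfspace algorithms for the convex polyhedral case.

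A continuum of matrices behaves differently. Its reachable sets can be nonconvex [9]. In interval analysis, independent coefficients give piecewise linear solution sets [10], whereas dependent coefficients give curved ones [11]. Lyapunov functions of switched systems may also need arbitrarily high degree [12], but that result concerns stability certificates. To our knowledge, no lower bound growing with $N$ has been given for the degree of a MARPI set.

In this paper, we assume quadratic stability and a positive margin between the minimal RPI (mRPI) set and the constraint boundary. Theorem 1 identifies, in every dimension, the uncertainty shapes for which polyhedral computation always remains exact. Theorems 2 and 3 give the exact worst case in the plane, for every $N\geq 1$:

| Uncertainty | Largest degree needed for the boundary |
|---|---|
| additive only | $1$ |
| parametric only | $\big((1+\sqrt2)^N-(1-\sqrt2)^N\big)/\sqrt2$ |
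| parametric and additive | $\big((1+\sqrt3)^N-(1-\sqrt3)^N\big)/\sqrt3$ |

The first row is known. In the other two, the upper bounds hold for any number of parameter vertices and obstacles. They are attained by arbitrarily small perturbations, chosen for each $N$, of the system $x_{t+1}=\rho x_t$. Hence no exact extension of the algorithm in [1] can return a Boolean combination of halfspaces, quadrics or inequalities of any fixed degree in the state.

The proofs use the fact that one backward step acts on boundary curves as the pedal transformation, up to complex changes of coordinates. That transformation and its effect on a curve in general position are classical [13], [14]. The idea of excluding a loss of degree by following contracted hypersurfaces comes from birational dynamics [15], [16]; see [17] for contact maps. The main work here is to exclude such a loss when the same uncertainty set acts at every step, and to place the resulting curve on the actual boundary of the MARPI set.

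*Notations and Definitions:* $\|\cdot\|$ is the Euclidean or induced norm, $\oplus$ is the Minkowski sum, $\partial$ denotes the boundary, and $\mathbf 1$ is a vector of ones. For a set $\Phi$ of matrices, $\Phi x\triangleq\{\phi x\mid\phi\in\Phi\}$. A set is *polyhedral* if it is a finite union of compact convex polytopes. It is *semilinear* if it is a Boolean combination of finitely many halfspaces. A segment counts as its own edge. $\mathbb P^k$ is complex projective space, and $x\in\mathbb R^2$ is identified with $(1:x_1:x_2)\in\mathbb P^2$. A rational map $v:\mathbb P^1\to\mathbb P^k$ is given by binary forms of equal degree with no common zero, and $\deg v$ is that degree.

## II. Problem Formulation

Consider the closed-loop dynamics of [1],
$$x_{t+1}=\phi_tx_t+d_t,\qquad \phi_t\in\Phi,\quad d_t\in\mathbf D,\tag{1}$$
subject to $x_t\in\mathbf S_0\subset\mathbb R^n$. Here $\Phi=\operatorname{conv}\{\phi^{[1]},\dots,\phi^{[L]}\}$, and $\mathbf D$ is a convex polytope containing the origin. The set $\mathbf S_0$ collects the state and input constraints under a fixed feedback gain. It is polyhedral but need not be convex. The requirement in [1] that the parameter polytope contain zero is not used in the proofs there, and we do not impose it.

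In the coordinates of a common quadratic Lyapunov function, $\phi_{\max}\triangleq\max_i\|\phi^{[i]}\|<1$. Let $\mathbf D_\infty$ be the mRPI set, that is, the closure of the set of states reachable from the origin under (1). We assume throughout that
$$0<\phi_{\max}<1,\qquad \mu\triangleq\operatorname{dist}(\mathbf D_\infty,\mathbb R^n\setminus\mathbf S_0)>0.\tag{2}$$
The backward reachable sets and the MARPI set are the closed sets
$$\mathbf S_{k+1}\triangleq\{x\mid\Phi x\oplus\mathbf D\subseteq\mathbf S_k\},\qquad \mathbf S\triangleq\bigcap_{k\geq0}\mathbf S_k.\tag{3}$$
The *objective* is to find which inequalities are needed to describe $\mathbf S$ exactly.

## III. Reformulation of the Objective

The finite determination argument of [1] does not need convexity (see also [8]). Let $\bar x\triangleq\max_{x\in\mathbf S_0}\|x\|$, and define the *index*
$$N\triangleq\left\lfloor\frac{\ln\mu-\ln\bar x}{\ln\phi_{\max}}\right\rfloor.\tag{4}$$
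For convex constraints with unit normals, this is the index in [1, Theorem 3].

**Lemma 1.** $\mathbf S=\bigcap_{k=0}^N\mathbf S_k$.

*Proof:* See Appendix A. ∎

Let $\deg\mathbf S$ be the least $\delta$ such that $\partial\mathbf S$ is covered by the zero sets of finitely many nonzero polynomials, each of degree at most $\delta$. Complex coefficients are allowed. If $\mathbf S$ is a Boolean combination of polynomial inequalities in $x$, then the zero sets of the nonzero polynomials involved cover $\partial\mathbf S$. One of them must therefore have degree at least $\deg\mathbf S$, however many inequalities are used.

The objective thus becomes deciding when $\mathbf S$ is polyhedral, and finding the largest possible $\deg\mathbf S$ for a given index.

## IV. Polyhedrality of the MARPI Set

Call an edge of a matrix polytope *visible* if it is the set of maximizers of $\phi\mapsto c^\intercal\phi x$ for some vectors $c,x$. The *rank* of an edge is the rank of the difference of its endpoints. Both notions are unchanged when the polytope is translated or scaled by a positive factor.

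**Theorem 1.** *(a)* If every visible edge of $\Phi$ has rank one, then $\mathbf S$ is polyhedral for all $\mathbf D$ and $\mathbf S_0$ satisfying (2).

*(b)* Let a matrix polytope $\Delta$ have a visible edge whose endpoints differ by $E$, with $\operatorname{rank}E\geq2$. Fix any $\mathbf D$, and any invertible $A$ that has $\|A\|<1$ and is not a multiple of $E$. For $\Phi=A+\epsilon\Delta$ with $\epsilon>0$ sufficiently small, there is an $\mathbf S_0$ satisfying (2) for which $\mathbf S$ is not polyhedral. It can be taken to be a cube minus one open convex polytope.

*Proof:* *(a)* Let $\mathcal U$ consist of the standard basis vectors and a vector spanning the range of each rank-one difference $\phi^{[i]}-\phi^{[j]}$. For a face $\Lambda$ of $\Phi$, let $V_\Lambda$ be its direction space. For a dense set of $x$, each of the finitely many numbers $\dim V_\Lambda x$ takes its maximum value. Fix such an $x$.

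An edge of $\Phi x$ equals $\Lambda x$, where $\Lambda$ maximizes some $c^\intercal\phi x$. By the choice of $x$, we have $\dim V_\Lambda z\leq1$ for all $z$. Suppose that $E\in V_\Lambda$ has rank at least two, and let $E'\in V_\Lambda$. Then $E'z=\lambda(z)Ez$ whenever $Ez\neq0$. If $Ez$ and $Ez'$ are independent, additivity gives $\lambda(z)=\lambda(z+z')=\lambda(z')$. It follows that $\lambda$ is constant, so $V_\Lambda=\mathbb RE$. This makes $\Lambda$ a visible edge of rank at least two, a contradiction. Hence every edge of $\Phi x$ is parallel to a member of $\mathcal U$.

The hyperplanes $u^\perp$, $u\in\mathcal U$, divide $\mathbb R^n$ into pointed cones. Inside one cone, the sign of $c^\intercal u$ is constant for every edge direction $u$, so a single vertex of $\Phi x$ maximizes all the functionals $c$ in it. The support function of $\Phi x$ is therefore linear on each cone. By continuity this holds for every $x$. If $\mathcal C$ contains one generator of each extreme ray of these cones, then
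$$y\in\Phi x\iff c^\intercal y\leq\max_i c^\intercal\phi^{[i]}x\quad\forall c\in\mathcal C.\tag{5}$$

The complement of $\mathbf S_{k+1}$ is the projection of $\{(x,y,d)\mid y\in\Phi x,\ d\in\mathbf D,\ y+d\notin\mathbf S_k\}$. By (5), Fourier–Motzkin elimination and induction, every $\mathbf S_k$ is semilinear. Lemma 1 shows that $\mathbf S$ is compact and semilinear, hence polyhedral.

*(b)* The pairs $(c,x)$ that expose the edge form a relatively open subset of $\{c^\intercal Ex=0\}$. Since $\operatorname{rank}E\geq2$, we can perturb $c$ within $(Ex)^\perp$ so that $c^\intercal E\neq0$. Every nearby $c$ then has a nearby partner $x$. We may thus assume that $c^\intercal E$ and $c^\intercal A$ are independent, and that $c$ has a unique maximizer $d^*$ on $\mathbf D$. Perturbing $x$ within $\ker c^\intercal E$ gives an exposing pair $(c,x^*)$ with $Ex^*\neq0$.

The trajectory $A^tx^*$ has strictly decreasing norm. Choose an open cube $\mathbf Q$ about $Ax^*$ whose closure contains neither the origin nor any other point of this trajectory. Multiplying $x^*$ and $\mathbf Q$ by a large constant makes the relative size of $\mathbf D$ as small as we wish. For small $\epsilon$, every trajectory of (1) starting near $x^*$ then lies in $\mathbf Q$ at time $1$ and at no other time. Moreover, $\mathbf D_\infty$ has positive distance from $\mathbf Q$.

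Write the endpoints of the edge of $\Phi$ as $\bar\phi\pm\epsilon E/2$. Put $q\triangleq\bar\phi x^*+d^*$ and $w\triangleq Ex^*$, so that $w\perp c$. For small $\eta>0$, define
$$\mathbf O\triangleq\{y\in\mathbf Q\mid(c+\eta w)^\intercal(y-q)>0,\ (c-\eta w)^\intercal(y-q)>0\}.$$
Let $\mathbf S_0$ be a sufficiently large cube with $\mathbf O$ removed. A state $x=x^*+u$ with $u$ small belongs to $\mathbf S$ iff $\Phi x\oplus\mathbf D$ misses $\mathbf O$. By the minimax theorem, this is equivalent to
$$\min_{|\lambda|\leq\eta}\left[(c+\lambda w)^\intercal\bar\phi u+\tfrac\epsilon2\left|(c+\lambda w)^\intercal Ex\right|\right]\leq0.$$
For small $u$ we have $|w^\intercal\bar\phi u|<\tfrac\epsilon2w^\intercal Ex$, so the minimum occurs where the absolute value vanishes. Locally, $\mathbf S$ is therefore given by
$$c^\intercal\bar\phi u-\frac{(c^\intercal Eu)(w^\intercal\bar\phi u)}{w^\intercal E(x^*+u)}\leq0.$$

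The boundary near $x^*$ is an analytic hypersurface with tangent hyperplane $c^\intercal\bar\phi u=0$. If $\mathbf S$ were polyhedral, the two would coincide locally, and $(c^\intercal Eu)(w^\intercal\bar\phi u)$ would vanish on this hyperplane. For small $\epsilon$, however, $\bar\phi$ is invertible, and neither $c^\intercal E$ nor $w^\intercal\bar\phi$ is a multiple of $c^\intercal\bar\phi$. ∎

**Remark 1.** Part *(a)* covers interval matrices, as one expects from [10], and single-input plants in which only the input matrix is uncertain. In these cases the recursion of [1] can be carried out exactly, with (5) in place of the vertex reduction. Part *(b)* concerns the shape $\Delta$. It does not assert that every individual $\Phi$ with a visible edge of higher rank gives a curved MARPI set.

## V. Upper Bound on the Degree in the Plane

From now on, $n=2$. For $\kappa\in\{1,2\}$, define
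$$\tau_{-1}=0,\quad\tau_0=1,\quad\tau_{k+1}=2\tau_k+\kappa\tau_{k-1},\qquad\delta_\kappa(N)\triangleq2\tau_{N-1}.\tag{6}$$
Solving the recursion gives
$$\delta_\kappa(N)=\frac{(1+\sqrt{1+\kappa})^N-(1-\sqrt{1+\kappa})^N}{\sqrt{1+\kappa}}.$$
The value $\kappa=1$ will correspond to $\mathbf D=\{0\}$, and $\kappa=2$ to general $\mathbf D$.

We track boundary curves together with their tangents. A *flag* is a pair $(y,\ell)\in\mathbb P^2\times\mathbb P^2$ such that
$$\langle\ell,y\rangle\triangleq\ell_1y_1+\ell_2y_2-\ell_0y_0=0,$$
that is, a point and a line through it. A *flag curve* is a rational family of flags $(y(s),\ell(s))$, $s\in\mathbb P^1$, with $\langle\ell,\dot y\rangle=0$. If $y$ is nonconstant, it traces an irreducible curve of degree at most $\deg y$, and $\ell$ is the tangent. The *pencil* of all lines through a fixed point is a flag curve with $\deg y=0$ and $\deg\ell=1$.

Write $\hat y\triangleq(y_1:y_2)$, with $\deg\hat y=0$ for pencils. Then $\deg\hat y\leq\deg y$. Invertible affine maps act on flag curves and preserve $\deg y$ and $\deg\ell$. Linear ones also preserve $\deg\hat y$.

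Let $\Theta(\theta)\triangleq\operatorname{diag}(\theta,1-\theta)$. If $x_1x_2\neq0$, the points $\Theta(\theta)x$ fill the line $(1:1/x_1:1/x_2)$. This suggests the map
$$T(y,\ell)\triangleq\big((\ell_1\ell_2:\ell_0\ell_2:\ell_0\ell_1),\ (y_0\ell_0^2:y_1\ell_1^2:y_2\ell_2^2)\big).\tag{7}$$
Its first component is the state whose line of successors is $\ell$. The map is injective on $\{\ell_0\ell_1\ell_2\neq0\}$.

**Lemma 2.** If $(y,\ell)$ is a flag curve with $\ell_0\ell_1\ell_2\not\equiv0$, then $(x,m)=T(y,\ell)$ is a flag curve, and
$$\deg x\leq2\deg\ell,\qquad\deg\hat x\leq\deg\ell,\qquad\deg m\leq2\deg\ell+\deg\hat y.$$

*Proof:* See Appendix B. ∎

**Theorem 2.** For a planar system satisfying (2) with index $N\geq1$, we have $\deg\mathbf S\leq\delta_2(N)$. If $\mathbf D=\{0\}$, then $\deg\mathbf S\leq\delta_1(N)$.

*Proof:* First suppose that the vertices are *generic*, in the following sense. Every $\phi^{[i]}$ is invertible and, for $i\neq j$, the matrix $E=\phi^{[i]}-\phi^{[j]}$ is invertible and $E^{-1}\phi^{[j]}$ has distinct eigenvalues. Diagonalizing the latter matrix and changing the parameter affinely, we can write the complex line through $\phi^{[i]}$ and $\phi^{[j]}$ as
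$$\{U\Theta(\theta)V\mid\theta\in\mathbb C\},\tag{8}$$
where $U,V$ are invertible complex matrices.

We claim that $\partial\mathbf S_k$ lies in a finite union $\mathbf Z_k$ of real lines and of curves traced by flag curves with nonconstant $y$ and $\ell$ satisfying
$$\deg y\leq2\tau_{k-1},\qquad\deg\hat y\leq\kappa\tau_{k-1},\qquad\deg\ell\leq\tau_k.\tag{9}$$
We also claim that the number of components is bounded in terms of $k$, $L$ and the numbers of vertices describing $\mathbf D$ and $\mathbf S_0$. For $\kappa=2$, the first bound in (9) implies the second, so affine maps preserve (9). For $\kappa=1$, only linear maps will be used.

Lines suffice for $k=0$. Assume the claim for $k$. By adding conjugate curves, we may take $\mathbf Z_k$ to be defined over $\mathbb R$. Mark its singular points in $\mathbb R^2$, and one point on each of its lines. Let $\mathcal G$ consist of the flag curves of $\mathbf Z_k$ and the pencils at the marked points. All members of $\mathcal G$ satisfy (9).

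Let $x\in\partial\mathbf S_{k+1}$. The polygon $\Phi x\oplus\mathbf D$ lies in $\mathbf S_k$ and, by compactness, contains a point $z\in\partial\mathbf S_k$. This point cannot be interior to the polygon. It therefore lies on a segment of the form
$$\phi^{[i]}x+[d,d']\qquad\text{or}\qquad[\phi^{[i]}x,\phi^{[j]}x]+d,$$
where $d,d'$ are vertices of $\mathbf D$. If $z$ is an endpoint, then $x$ lies in one of the affine copies $(\phi^{[i]})^{-1}(\mathbf Z_k-d)$.

Otherwise, the segment cannot cross $\mathbf Z_k$ transversally at a nonsingular point $z$. If it did, $\mathbf Z_k$ would divide a small neighbourhood of $z$ into two connected parts, each meeting $\mathbf S_k$ and missing $\partial\mathbf S_k$. Then $z$ would be interior to $\mathbf S_k$. The line containing the segment is thus one of the lines of some $\gamma\in\mathcal G$. There are two cases.

- A segment of the first form has a fixed direction. Only finitely many lines of $\gamma$ have this direction, so $x$ lies on one of finitely many lines.
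- For a segment of the second form, use (8). Either a coordinate of $Vx$ vanishes, which confines $x$ to two lines, or $Vx$ is a point of the flag curve $T\big(U^{-1}(\gamma-d)\big)$. By Lemma 2 and (6), the image of this flag curve under $V^{-1}$ satisfies (9) at level $k+1$. If its tangent is constant, we list it as a line.

The number of singular points of $\mathbf Z_k$ is bounded in terms of its total degree, so the number of components remains bounded as claimed. Since $\partial\mathbf S\subseteq\bigcup_{k\leq N}\partial\mathbf S_k$, the theorem holds for generic vertices.

For arbitrary vertices, put $\mathbf S_0^\nu\triangleq\mathbf S_0\oplus[-1/\nu,1/\nu]^2$ for $\nu=1,2,\dots$. Choose generic vertices within $1/\nu$ of the given ones. Choose them so close that trajectories from $\mathbf S_0$ with the same convex weights and disturbances differ by at most $1/\nu$ up to time $N$. The resulting set $\mathbf S^\nu\triangleq\bigcap_{k\leq N}\mathbf S_k^\nu$ contains $\mathbf S$. By Lemma 1, each point outside $\mathbf S$ is outside $\mathbf S^\nu$ for all large $\nu$. Hence $\operatorname{dist}(x,\partial\mathbf S^\nu)\to0$ for every $x\in\partial\mathbf S$.

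Each $\partial\mathbf S^\nu$ is covered by the zero sets of a fixed number of polynomials of degree at most $\delta_\kappa(N)$. Normalize their coefficient vectors and pass to a convergent subsequence. The limit polynomials are nonzero, and their zero sets cover $\partial\mathbf S$. ∎

## VI. Construction of MARPI Sets of Maximal Degree

To attain Theorem 2, we need iterates of (7) in which no degree is lost. For $\rho,\eta\in(0,1)$, let
$$H_\eta\triangleq\frac1{2\rho}\begin{bmatrix}1&\eta\\ \eta&1\end{bmatrix}.$$
Given an invertible $H$, a number $\beta\geq0$ and a point $p$, put $M(x)\triangleq Hx-\beta\mathbf 1$. Let $\gamma_0$ be the pencil at $p$, and set $\gamma_{k+1}\triangleq TM\gamma_k$.

**Lemma 3.** Fix $N\geq1$. In each of the following cases, $\gamma_1,\dots,\gamma_N$ are defined, and $\gamma_N$ traces an irreducible curve of degree exactly $\delta_\kappa(N)$.

*(a)* $\kappa=2$, $\beta>0$, $H=H_\eta$, and $p$ lies outside a certain algebraic curve.

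*(b)* $\kappa=1$, $\beta=0$, and $(H,p)$ lies outside a certain algebraic hypersurface.

*Proof:* See Appendix C. ∎

**Theorem 3.** Let $N\geq1$, $\kappa\in\{1,2\}$ and $\epsilon>0$, and let $\rho\in(0,1)$ be rational. There is a planar system with rational data, satisfying (2) and having index $N$, for which
$$\deg\mathbf S=\delta_\kappa(N).$$
It can be chosen with the following properties:

- $L=2$ and $\|\phi^{[i]}-\rho I\|<\epsilon$ for $i=1,2$;
- $\mathbf D=\{0\}$ if $\kappa=1$, and $\mathbf D$ is a parallelogram of diameter less than $\epsilon$ centred at the origin if $\kappa=2$;
- $\mathbf S_0$ is a convex polygon minus one open square, and $\bar x/\mu\leq\rho^{-N-1}$.

*Proof:* Fix a rational convex polygon $\mathbf B$ that lies between the discs of radii $\sqrt2\rho^{-N-1/3}$ and $\sqrt2\rho^{-N-2/3}$ about the origin. For a small rational $\eta>0$, put $\beta=(\kappa-1)\eta$ and
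$$\begin{aligned}\Phi&=\{H^{-1}\Theta(\theta)\mid|\theta-\tfrac12|\leq\eta\},&\quad\mathbf D&=H^{-1}[-\beta,\beta]^2,\\ \mathbf O_0&=p+(0,\eta)^2,&\mathbf S_0&=\mathbf B\setminus\mathbf O_0.\end{aligned}\tag{10}$$
The pair $(H,p)$ will be chosen near $(H_\eta,\mathbf 1)$. Let $\mathbf O_k$ be the open set of states from which some trajectory is in $\mathbf O_0$ at time $k$.

*Step 1: the boundary of $\mathbf O_N$ is part of $\partial\mathbf S$.* Let $(\eta,H,p)\to(0,I/(2\rho),\mathbf 1)$. Then $\Phi\to\{\rho I\}$, $\mathbf D_\infty\to\{0\}$ and $\mu\to\sqrt2$, while $\mathbf O_k$ shrinks to the point $\rho^{-k}\mathbf 1$. Also, $\rho\mathbf B$ lies in the interior of $\mathbf B$.

Near this limit, therefore, the index (4) equals $N$, the three listed properties hold, and $\mathbf B$ is RPI. The closures of $\mathbf O_0,\dots,\mathbf O_N$ are pairwise disjoint and interior to $\mathbf B$. Lemma 1 gives
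$$\mathbf S=\mathbf B\setminus\bigcup_{k=0}^N\mathbf O_k,\qquad\partial\mathbf O_N\subseteq\partial\mathbf S.\tag{11}$$

*Step 2: some boundary points use interior parameter values at every time.* For $\theta$ in the cube $[\tfrac12-\eta,\tfrac12+\eta]^N$, define
$$x^0=p,\qquad x^k=\Theta(\theta_k)^{-1}M(x^{k-1}),\qquad\psi(\theta)\triangleq x^N.$$
Each $x^k$ lies in the closure of $\mathbf O_k$, so its entries are positive. The matrices $H$ and $\Theta(\theta_k)^{-1}$ are nonnegative. Consequently, every point of $\mathbf O_N$ is componentwise at least some $\psi(\theta)$.

Let $c$ be a positive vector. If $\theta$ minimizes $c^\intercal\psi$ on the cube, then $\psi(\theta)$ minimizes $c^\intercal x$ on the closure of $\mathbf O_N$. Since $\mathbf O_N$ is open, (11) gives $\psi(\theta)\in\partial\mathbf S$.

At the limiting data, with $c=\mathbf 1$, we have
$$c^\intercal\psi(\theta)=(2\rho)^{-N}\Big(\prod_k\theta_k^{-1}+\prod_k(1-\theta_k)^{-1}\Big).$$
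Its Hessian at $\theta=\tfrac12\mathbf 1$ is $8\rho^{-N}(I+\mathbf 1\mathbf 1^\intercal)$, which is positive definite. Fix $\eta$ so small that, for $(H,p,c)=(H_\eta,\mathbf 1,\mathbf 1)$, Step 1 applies and $c^\intercal\psi$ is strictly convex on the cube.

Exchanging the two state coordinates shows that this function is invariant under $\theta\mapsto\mathbf 1-\theta$. Its unique minimizer is thus the centre of the cube. By continuity, all minimizers remain interior for $(H,p,c)$ near $(H_\eta,\mathbf 1,\mathbf 1)$. Choose a rational pair $(H,p)$ in this neighbourhood to which Lemma 3 applies.

*Step 3: these points lie on $\gamma_N$.* For $c$ near $\mathbf 1$, take a minimizer $\theta$ and define positive row vectors by
$$u^N=c^\intercal,\qquad v^k=u^k\Theta(\theta_k)^{-1},\qquad u^{k-1}=v^kH.$$
The derivative of $c^\intercal\psi$ with respect to $\theta_k$ is $v^k_2x^k_2-v^k_1x^k_1$. It vanishes, so
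$$v_1^kx_1^k=v_2^kx_2^k\triangleq g_k>0.$$
Let $f^k$ be the flag at $x^k$ whose line has normal $u^k$. Then $Mf^{k-1}$ has point $\Theta(\theta_k)x^k$ and line $(g_k:v_1^k:v_2^k)$. By (7), its image under $T$ has point $(g_k/v_1^k,\,g_k/v_2^k)=x^k$ and line
$$\big(g_k:\theta_kv_1^k:(1-\theta_k)v_2^k\big)=(g_k:u_1^k:u_2^k).$$
Hence $f^k=TMf^{k-1}$, and $f^N$ belongs to $\gamma_N$.

Different directions $c$ give different flags $f^N$, and so different parameter values on $\gamma_N$. A nonconstant rational parametrization is finite-to-one. Thus $\partial\mathbf S$ contains infinitely many points of the irreducible curve in Lemma 3.

In any finite family of nonzero polynomials whose zero sets cover $\partial\mathbf S$, one member vanishes at infinitely many of these points. By Bézout's theorem, it is divisible by the equation of the curve. Hence $\deg\mathbf S\geq\delta_\kappa(N)$, and Theorem 2 gives equality. ∎

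The growth does not depend on a small margin or on badly scaled constraints.

**Corollary 1.** There are planar systems with $L=2$, one square obstacle, $\bar x/\mu\leq2$ and $\phi_{\max}\to1$, for which $\deg\mathbf S=\exp\Omega\big(1/(1-\phi_{\max})\big)$.

*Proof:* Apply Theorem 3 with $\rho=1-1/(2N+2)$ and $\epsilon=(1-\rho)/2$. Bernoulli's inequality gives $\rho^{-N-1}\leq2$, and $1/(1-\phi_{\max})\leq4N+4$. ∎

**Remark 2.** Replacing $\Phi$ by any finite set of matrices gives a polyhedral MARPI set. For the systems of Theorem 3, every finite sampling of the parameter therefore accepts some unsafe states.

**Remark 3.** The lower bounds concern exact descriptions in the state variables. They do not apply to approximations or to descriptions with quantified auxiliary variables. The system in Theorem 3 depends on $N$.

## VII. Numerical Illustration

Take $\phi^{[1]}=\operatorname{diag}(1/8,3/8)$, $\phi^{[2]}=\operatorname{diag}(3/8,1/8)$, $\mathbf D=\{0\}$ and $\mathbf S_0=[-5,5]^2\setminus(1,1.2)^2$. Then $\bar x/\mu=5$ and $N=1$.

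The two vertices send the state $(4.4,4.4)$ to $(0.55,1.65)$ and $(1.65,0.55)$. The obstacle cannot be reached from either point, so a recursion over vertices accepts this state. The midpoint of $\Phi$, however, sends it to $(1.1,1.1)$, inside the obstacle. Near $(4,4)$, the true MARPI set is $\{2/x_1+2/x_2\geq1\}$, which is bounded by a hyperbola.

For larger indices, (6) gives the following worst-case degrees.

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| $\delta_1(N)$ | 2 | 4 | 10 | 24 | 58 | 140 | 4756 |
| $\delta_2(N)$ | 2 | 4 | 12 | 32 | 88 | 240 | 13376 |

## VIII. Conclusion

Under quadratic stability and a positive margin, the finite determination result of [1] carries over to nonconvex polyhedral constraints. The polyhedral description carries over, for all nominal matrices and scalings, exactly for the uncertainty shapes whose visible edges have rank one. In the plane, the worst-case degree at index $N\geq1$ is $\delta_1(N)$ without disturbance and $\delta_2(N)$ with it. An additive disturbance, which on its own preserves polyhedrality, thus raises the growth rate from $1+\sqrt2$ to $1+\sqrt3$. The exact rates for $n\geq3$ remain open, as does the growth for one fixed system under varying constraints.

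## Appendix

### A. Proof of Lemma 1

For $x_0\in\mathbf S_0$, the state $x_k$ is the sum of $\phi_{k-1}\cdots\phi_0x_0$ and a point of $\mathbf D_\infty$. If $k>N$, the first term has norm at most $\phi_{\max}^k\bar x<\mu$, so $x_k\in\mathbf S_0$. Hence $\mathbf S_0\subseteq\mathbf S_k$ for all $k>N$.

### B. Proof of Lemma 2

Use the representatives $x_i=1/\ell_i$ and $m_i=y_i\ell_i^2$. Then
$$\langle m,x\rangle=\langle\ell,y\rangle=0,\qquad\langle m,\dot x\rangle=-\langle\dot\ell,y\rangle=\langle\ell,\dot y\rangle=0,$$
so $(x,m)$ is a flag curve. The first bound follows from (7), and the second from $\hat x=(\ell_2:\ell_1)$. Finally, $\langle\ell,y\rangle=0$ gives
$$m=\big(\ell_0(\ell_1y_1+\ell_2y_2):y_1\ell_1^2:y_2\ell_2^2\big).$$
This is linear in $\hat y$ and quadratic in $\ell$, which proves the third bound.

### C. Proof of Lemma 3

In each case we establish two facts:

1. For $k<N$, no line coordinate of $M\gamma_k$ vanishes identically.
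2. The point map of $\gamma_N$ has degree $2\tau_{N-1}$.

These facts suffice. By the first fact and the injectivity of $T$ on $\{\ell_0\ell_1\ell_2\neq0\}$, the map $s\mapsto\gamma_N(s)$ is injective outside a finite set. A nonsingular point of a curve determines its tangent, so the point map is also injective outside a finite set. Its degree is then the degree of its image.

*(a)* The flags form a projective variety of dimension three. Let
$$\mathcal I\triangleq\{y_0\ell_0=y_1\ell_1=y_2\ell_2=0\}.$$
On $\mathcal I$, either $y$ or $\ell$ has only one nonzero coordinate, so $\dim\mathcal I=1$. Outside $\mathcal I$, the relation $\langle\ell,y\rangle=0$ forces at least two of the products $y_i\ell_i$ to be nonzero. Both triples in (7) are then nonzero, so $F\triangleq MT$ is regular outside $\mathcal I$.

Each set $\mathcal E_i\triangleq\{\ell_i=0\}$ is a $\mathbb P^1$-bundle over $\mathbb P^1$, hence an irreducible surface. We exhibit a flag on each of them whose forward orbit under $F$ avoids $\mathcal I$.

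For $\mathcal E_0$, put $f_t\triangleq((1:t:t),(2t:1:1))$. Direct substitution gives
$$F\big((1:1:1),(0:1:-1)\big)=f_{-\beta},\qquad Ff_t=f_{(1+\eta)t/\rho-\beta}\quad(t\neq0).$$
The initial flag is outside $\mathcal I$. The parameter $t$ stays negative, so all later flags are outside $\mathcal I$ too.

For $\mathcal E_1$, take a flag of the form $((1:t:-\beta),(-\beta:0:1))$. It is outside $\mathcal I$ because $\beta\neq0$. Its image under $F$ has the form $((0:1:\eta),(g:\eta:-1))$, which is outside $\mathcal I$ because $\eta\neq0$. Applying $T$ gives a finite point on the line through the origin with direction $(1,-\eta)$. The matrix $H_\eta$ makes this direction horizontal, and $M(0)=-\beta\mathbf 1$. Thus $M$ returns the flag to the initial form, and the orbit alternates between the two forms. Exchanging the coordinates handles $\mathcal E_2$.

Let $\mathcal B_k$ be the set of flags whose orbit meets $\mathcal I$ within $k$ steps. Then $\mathcal B_0=\mathcal I$ and $\mathcal B_{k+1}=\mathcal I\cup F^{-1}(\mathcal B_k)$, so each $\mathcal B_k$ is Zariski closed. We show by induction that $\dim\mathcal B_k\leq1$. Outside $\bigcup_i\mathcal E_i$, the map $F$ is injective, so that part of $\mathcal B_{k+1}$ has dimension at most one. By the orbits above, $\mathcal B_{k+1}\cap\mathcal E_i$ is a proper closed subset of an irreducible surface. It too has dimension at most one.

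The points of the flags in $\mathcal B_N$ therefore lie on an algebraic curve. If $M(p)$ is outside this curve, no flag of $M\gamma_k$ belongs to $\mathcal I$ for $k<N$. Substituting forms without a common zero into (7) then gives forms without a common zero. At each step, the pair of degrees changes exactly by
$$(\deg y,\deg\ell)\mapsto(2\deg\ell,\ 2\deg\ell+\deg y).$$
Starting from $(0,1)$, we obtain $(2\tau_{k-1},\tau_k)$ with $\kappa=2$. If some $\ell_i$ vanished identically, the first triple in (7) would have at most one nonzero entry. That entry has positive degree, so the triple would have a common zero. This proves both facts.

*(b)* For $(y,\ell)=M\gamma_k$, define the slopes $\zeta_k\triangleq y_2/y_1$ and $\xi_k\triangleq-\ell_1/\ell_2$. Let $G$ be the Möbius map induced on slopes by $\tilde H\triangleq H\operatorname{diag}(1,-1)$. By (7),
$$\zeta_{k+1}=G(\xi_k),\qquad\xi_{k+1}=G(\xi_k^2/\zeta_k),\tag{12}$$
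where $\zeta_0$ is constant and $\deg\xi_0=1$.

Assume that $\det H\neq0$ and that all entries of $\tilde H^j$, $1\leq j\leq N$, and of $\tilde H^jHp$, $0\leq j\leq N$, are nonzero. This holds when $\tilde H$ is invertible and both $\tilde H$ and $Hp$ are positive, so only a hypersurface is excluded. With $\Sigma\triangleq\{0,\infty\}$, the assumption gives
$$G^j(\Sigma)\cap\Sigma=\emptyset\ \ (1\leq j\leq N),\qquad G^j(\zeta_0)\notin\Sigma\ \ (0\leq j\leq N).\tag{13}$$

We claim that $\xi_k$ and $\zeta_k$ have no common zero or common pole for $k<N$. Otherwise, take the least $k$ such that $\xi_k(s)=\zeta_k(s)\in\Sigma$ for some $s$. All earlier steps of (12) can be evaluated at $s$ without indeterminacy. Let $i$ be least such that $\xi_j(s)=\zeta_j(s)$ for all $i\leq j\leq k$. Then $\zeta_k(s)=G^{k-i}(\zeta_i(s))$.

If $i=0$, this contradicts (13). If $i>0$, then $\xi_{i-1}^2/\zeta_{i-1}=\xi_{i-1}\neq\zeta_{i-1}$ at $s$, which forces $\xi_{i-1}(s)\in\Sigma$. Hence $\zeta_k(s)\in G^{k-i+1}(\Sigma)$, again contradicting (13).

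No cancellation therefore occurs in $\xi_k^2/\zeta_k$. It follows that $\deg\xi_k=\tau_k$ and $\deg\zeta_k=\tau_{k-1}$, with $\kappa=1$. In particular, $\xi_k$ is nonconstant and differs from $\zeta_k$. No $\ell_i$ can then vanish identically, which proves the first fact.

Finally, let $(y,\ell)=M\gamma_{N-1}$. Lemma 2 gives $\deg\ell\leq\tau_{N-1}=\deg(\ell_1:\ell_2)$. Thus $\deg\ell=\tau_{N-1}$, and $\ell_1,\ell_2$ have no common zero.

If $\ell_0(s)=0$, the line passes through the origin, and $\xi_{N-1}(s)=\zeta_{N-1}(s)$. This is immediate when $y(s)$ is not the origin. When it is the origin, the equality holds because the tangent is the limit of secants. By the claim, $\ell_0$ has no common zero with $\ell_1$ or with $\ell_2$. The forms $\ell_1\ell_2$, $\ell_0\ell_2$ and $\ell_0\ell_1$ therefore have no common zero, and the point map of $\gamma_N$ has degree $2\tau_{N-1}$.
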